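# The Price of Isolated Point Anomalies in Subset Multivariate Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for finding collective anomalies in many data streams should have power against both sparse and dense anomalies, and should not be misled by point anomalies. We determine how far these aims are compatible. We consider $p$ independent Gaussian streams with known typical mean and variance. Point anomalies are mean shifts of arbitrary size, independent of the noise, and at least a fixed distance $g\ge3$ apart within each stream. We find the minimax threshold for detecting a collective anomaly in mean, up to constants, for every dimension, sparsity, amplitude and length at least $g$. Strong anomalies are as easy to find as in clean data, but weak ones obey different power laws. In a single stream, the length needed at amplitude $\mu$ scales as $\mu^{-6}$ instead of $\mu^{-2}$. For dense anomalies of bounded length with unknown signs, the energy needed scales as $p^{3/4}$ instead of $p^{1/2}$. One randomised scan attains all these rates in near-linear time. Given a suitable maximum window length, it also counts and locates any number of well-separated anomalies. For dense anomalies of fixed length $L\ge 2r+1$, allowing $r$ point anomalies per $L$ observations raises the exponent of $p$ to exactly $1-1/(2r+2)$.

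## 1 Introduction

This article concerns the detection of collective anomalies in a multivariate series which also contains point anomalies. A collective anomaly is a window in which an unknown subset of the $p$ components leaves its typical mean. A point anomaly is a single atypical observation.

Fisch, Eckley and Fearnhead (2019) introduced MVCAPA to infer both kinds jointly. They prove that it has power against sparse and dense anomalies and that it estimates their number consistently. Those results assume that the data contain no point anomalies. It is therefore natural to ask what can be achieved when both kinds are present.

For clean Gaussian data the limits are well understood (Chan and Walther, 2015; Liu, Gao and Samworth, 2021; Pilliat, Carpentier and Verzelen, 2023). Suppose that $m$ components shift by $\pm\mu$ for $L$ out of $n$ time points, and put $\psi=\log(en/L)$ and $u=\sqrt{p\psi}/m$. The threshold of Pilliat et al. is then $L\mu^2\asymp\log(1+u)+\psi/m$.

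Work on robustness falls broadly into two groups. The first treats heavy tails or arbitrary contamination (Fearnhead and Rigaill, 2019; Li and Yu, 2021; Canonne et al., 2023; Li et al., 2023; Tang et al., 2026). Heavy tails leave the dense rate essentially intact if four moments exist, whereas a fixed fraction of arbitrary contamination hides all small shifts. The second group treats outliers as mean shifts, which is also how the point anomaly saving of MVCAPA fits them. If a fixed fraction of such outliers may sit anywhere, a single mean can be estimated only at a logarithmic rate (Kotekal and Gao, 2024). Neither group uses what distinguishes a point anomaly from a collective one, namely that it stands alone in time.

We assume only that point anomalies in the same component are at least $g\ge3$ apart, and make three contributions. The first is to show that, for fixed $g$ and $L\ge g$, detection is possible precisely when $L$ is at least of the order of

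$$
L^*(\mu,m,\psi)=\frac{\log(1+u)+\psi/m}{\mu^2}+\frac{\log(1+u)}{\mu^4}+\frac{\log(1+u^2)+\psi/m}{\mu^6},\qquad u=\frac{\sqrt{p\psi}}{m}. \tag{1}
$$

The first term is the clean threshold. The other two are the price of point anomalies. They affect only constants when $\mu\ge1$, but change the exponents for weak anomalies:

| Setting | Clean data | Isolated point anomalies |
|---|---|---|
| $p=1$, $\mu\le1$ | $L\mu^2\asymp\psi$ | $L\mu^6\asymp\psi$ |
| $m=p$, $L\le\sqrt{p/\psi}$ | $pL\mu^2\asymp\sqrt{p\psi}$ | $pL\mu^2\asymp L^{1/2}p^{3/4}\psi^{1/4}$ |
| $m=p$, $L\ge\sqrt{p/\psi}\ge1$ | $pL\mu^2\asymp\sqrt{p\psi}$ | $pL\mu^2\asymp(Lp)^{2/3}\psi^{1/3}$ |

Thus no method can keep the clean rates uniformly over isolated point anomalies. Isolation does, however, keep the rates polynomial, even if a third of all observations are point anomalies.

The second contribution is a finite sample consistency theorem for any number of well-separated collective anomalies, which holds uniformly over isolated point anomalies. The third is the exact exponent for weak anomalies of fixed length when point anomalies may cluster.

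Several of our tools are borrowed. Making independent copies of Gaussian data by adding noise is a standard device (see Leiner et al., 2025), and Li et al. (2023) screen components on one sample and test on another. The lower bounds use the second moment method (Ingster and Suslina, 2003) and moment matching. Sixth powers arising from third moments are familiar from multi-reference alignment (Perry et al., 2019). The ingredients we believe to be new are the identities (3) with the statistic built on them, and a reflection construction whose divergence grows only linearly in $L$.

Section 2 treats one collective anomaly, Section 3 treats several, and Section 4 treats clustered point anomalies. Proofs are given in the supplementary material, Section 5.

## 2 Model and Inference for One Collective Anomaly

### 2.1 The Model

We observe $x_t^{(i)}=\theta_t^{(i)}+\eta_t^{(i)}$ for $1\le t\le n$ and $1\le i\le p$, where the $\eta_t^{(i)}$ are i.i.d. $N(0,1)$. There are $K$ disjoint anomalous windows $(s_k,e_k]$, and component $i$ has a set $O_i$ of point anomalies. The means are

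$$
\theta_t^{(i)}=\begin{cases}\text{arbitrary}&\text{if }t\in O_i,\\ \mu_k^{(i)}&\text{if }t\notin O_i\text{ and }s_k<t\le e_k,\\ 0&\text{otherwise.}\end{cases}
$$

We treat $\theta$ as deterministic. Random means which are independent of the noise are covered by conditioning.

The point anomalies are *$g$-isolated* if distinct elements of each $O_i$ differ by at least $g$. They may lie inside collective anomalies, and may coincide across components. We need $g\ge3$, since for $g=2$ the pattern $\mu,0,\mu,0,\dots$ can be read as having level $0$ or level $\mu$.

The $k$th collective anomaly has *type* $(\mu,m)$ if $|\mu_k^{(i)}|\ge\mu$ for at least $m$ components. The signs, and the other components, are unrestricted. Let $\mathcal M_0$ be the set of mean arrays with $K=0$, and $\mathcal M_1$ the set with a single collective anomaly of length $L$ and type $(\mu,m)$, in both cases with $g$-isolated point anomalies. The *risk* of a test is its largest false positive probability over $\mathcal M_0$ plus its largest false negative probability over $\mathcal M_1$.

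Removing visible outliers is not enough in this model. Take $p=1$, $K=0$, and point anomalies of size one at the multiples of $g$. Run MVCAPA with penalties of order $\log n$ and no maximum segment length. Fitting only point anomalies, each with penalty $\beta'\to\infty$, saves at most $\sum_t(x_t^2-\beta')_+=o_P(n)$. Fitting the whole series as a collective anomaly saves $(1+o_P(1))n/g^2$. A false collective anomaly is therefore reported with probability tending to one.

### 2.2 Savings that Tolerate Point Anomalies

We first make three copies of the data. For each observation $x$, draw independent $\varepsilon_1,\varepsilon_2,\varepsilon_3\sim N(0,3)$ with average $\bar\varepsilon$. The three variables $x+\varepsilon_j-\bar\varepsilon$ are independent $N(\theta,3)$. The sign of each has mean
$$H(\theta)=2\Phi(\theta/\sqrt3)-1,\qquad\text{and}\qquad |H(\theta)|\ge H(1)\min(|\theta|,1).$$

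Fix a component and a window of length $3N$, and cut the window into $N$ consecutive triples. Writing $b_1,b_2,b_3$ for the signs of the first copy on a triple, define

$$
Z_1=\frac1{\sqrt N}\sum\frac{b_1+b_2+b_3}3,\qquad Z_2=\frac1{\sqrt N}\sum\frac{b_1b_2+b_1b_3+b_2b_3}3,\qquad Z_3=\frac1{\sqrt N}\sum b_1b_2b_3,
$$

where the sums run over the triples. Let $Z_j'$ and $Z_j''$ be the same statistics for the second and third copies.

Suppose that the component has level $\mu$ on the window, apart from point anomalies, and put $\nu=H(\mu)$. Each triple contains at most one point anomaly, so two of its signs have mean $\nu$. Let $a\in[-1,1]$ be the average, over triples, of the mean of the remaining sign. The means $z_j=\mathbb EZ_j$ are

$$
z_1=\sqrt N\,\frac{2\nu+a}3,\qquad z_2=\sqrt N\,\frac{\nu(\nu+2a)}3,\qquad z_3=\sqrt N\,\nu^2a. \tag{2}
$$

If $\mu=0$ then $z_2=z_3=0$, whatever the point anomalies. If $\mu\ne0$, point anomalies may cancel one of these means but cannot cancel both, because

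$$
3\nu z_2-2z_3=\sqrt N\,\nu^3,\qquad 9z_2^2-6z_1z_3=N\nu^2(\nu^2+2a^2). \tag{3}
$$

This leads to the two savings
$$G=Z_2'Z_2''+Z_3'Z_3'',\qquad Q=9Z_2'Z_2''-6Z_1'Z_3''.$$
Both have mean zero if $\mu=0$ and positive mean otherwise. From the first copy we also compute

$$
w=\frac1{1+|Z_1|},\qquad R=|Z_2|+|Z_3|+\Big(\frac1{\sqrt N}\Big|\sum\mathrm{med}\Big|-4\sqrt N\Big)_+,
$$

where $\mathrm{med}$ is the median of the first copy on a triple. The weight $w$ stops point anomalies from inflating the null variance of $Q$. The medians retain the size of strong shifts, which signs discard.

### 2.3 Choosing the Penalties

Like MVCAPA, we combine three regimes. A subscript $i$ denotes the component. Given $\psi\ge1$ and a constant $C_0$, a window is *flagged* if any of the following holds.

**Regime 1 (dense):**
$$\sum_{i=1}^pw_iQ_i>C_0\big(\sqrt{p\psi}+\psi\big).$$

**Regime 2 (very sparse):** for some non-empty $J\subseteq\{1,\dots,p\}$,
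$$\sum_{i\in J}R_i^2>C_0\big(|J|\log(ep/|J|)+\psi\big).$$

**Regime 3 (intermediate):** for some $A\in\{1,\dots,p\}$,
$$\sum_{i:R_i\ge A}G_i>C_0\Big(\sqrt{p\,e^{-A^2/C_0}(\psi+A)}+\psi+A\Big).$$

**Proposition 1.** *There is an absolute constant $C_0$ such that, if the point anomalies are 3-isolated, a window which meets no collective anomaly is flagged with probability at most $3e^{-\psi}$.*

We fix this $C_0$ from now on.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let the point anomalies be 3-isolated, and let a window of length $3N$ lie inside a collective anomaly of type $(\mu,m)$. If $N\ge C_1L^*(\mu,m,\psi)$, the window is flagged with probability at least $1-e^{-\psi}$.*

### 2.4 Power and its Limits

For $\delta\in(0,1/2)$, the *scan* examines the windows $(s,s+3N]\subseteq(0,n]$ in which $N\in\{1,2,4,\dots\}$ and $s$ is a multiple of $N$. At scale $N$ it uses $\psi_N=2\log(n/N)+\log(4/\delta)$, and it rejects if any window is flagged. It needs no knowledge of $L$, $\mu$, $m$ or $g$.

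**Theorem 1.** *Let $3\le g\le L\le n$, $1\le m\le p$, $\mu>0$ and $\psi=\log(en/L)$. There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, such that:*

*(a) if $L\ge C_\delta L^*(\mu,m,\psi)$, the scan has risk at most $\delta$;*

*(b) if $L\le c_\delta\,g^{-5}L^*(\mu,m,\psi)$, every test, randomised or not, has risk at least $1-\delta$.*

The bounds match for each fixed $g$. We do not claim that the factor $g^{-5}$ is sharp when $g$ grows.

Part (b) rests on a reflection. Put isolated upward spikes on level $0$, so that the mean is $\mu/2$ at every time. Reflecting about $\mu/2$ gives isolated downward spikes on level $\mu$. The two processes have the same mean and covariance, so they can be told apart only through moments of order three or more. This produces the term in $\mu^{-6}$. If each component is also given a random sign, the third moments cancel as well, until the window is long enough to reveal that sign. This produces the term in $\mu^{-4}$.

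## 3 Inference for Multiple Collective Anomalies

### 3.1 Counting and Locating

Fix $\psi\ge1$ and a maximum window length $M$. Examine every window $(s,s+3N]\subseteq(0,n]$ with $N\in\{1,2,4,\dots\}$ and $3N\le M$, now allowing all integers $s$. Let $\hat K$ be the number of connected components of the union of the flagged windows. Among the flagged windows in the $k$th of these, let $\hat s_k$ be the smallest right endpoint and $\hat e_k$ the largest left endpoint.

Let $L_k^*$ be the smallest value of $L^*(\mu,m,\psi)$ over the types $(\mu,m)$ of the $k$th anomaly.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $\ell_k=C\max(1,L_k^*)$. Suppose that the point anomalies are 3-isolated and that, for all $k$,*
$$e_k-s_k\ge2\ell_k,\qquad \ell_k\le M,\qquad s_{k+1}-e_k\ge2M\quad(k<K).$$
*Then, with probability at least $1-3n^2e^{-\psi}$, we have $\hat K=K$ and*
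$$0<\hat s_k-s_k<\ell_k,\qquad 0<e_k-\hat e_k<\ell_k\qquad\text{for }k=1,\dots,K.$$

The constant does not depend on $K$ or on the point anomalies. Take $\psi=3\log n$ and $g$ fixed. For lengths between $g$ and $n^{1-\epsilon}$, with $\epsilon>0$ fixed, Theorem 1(b) shows that the length condition cannot be weakened by more than a constant factor, even if $K\le1$. We make no such claim for the spacing condition or for the location error.

### 3.2 Computation

The statistics of a window are obtained in $O(p)$ operations from cumulative sums over triples. Regimes 2 and 3 then require one sort of the $R_i$. The scan has at most $2n$ windows, so it costs $O(np\log(ep))$ operations. The procedure of Section 3.1 costs a further factor $\log M$.

## 4 Incorporating Clustered Point Anomalies

We now let point anomalies be adjacent, and limit only their number. For anomalies of fixed length, each additional point anomaly changes the exponent.

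**Theorem 3.** *Fix $r\ge1$, $L\ge2r+1$ and $\delta\in(0,1/2)$. In $\mathcal M_0$ and $\mathcal M_1$, replace isolation by the requirement that any $L$ consecutive observations of a component contain at most $r$ point anomalies. Let $n\ge L$, $1\le m\le p$, $0<\mu\le1$ and $\psi=\log(en/L)$. There are constants $c,C>0$, depending only on $r$, $L$ and $\delta$, such that:*

*(a) if $m\mu^{2r+2}\ge C\sqrt{p\psi}$, some test has risk at most $\delta$;*

*(b) if $m\mu^{2r+2}\le c\sqrt{p\psi}$, every test has risk at least $1-\delta$.*

For $m=p\ge C^2\psi$, the critical energy is therefore
$$pL\mu^2\asymp p^{1-1/(2r+2)}\,\psi^{1/(2r+2)}.$$
The rates for long anomalies with clustered point anomalies remain open.

## 5 Supplementary Material

### 5.1 Proofs of the Propositions and Theorems

Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line. We write $\omega(\mu)=\min(\mu^2,\mu^6)$. We use the Chernoff bound in the following form: if $\mathbb Ee^{\lambda T}\le e^{v\lambda^2}$ for $0\le\lambda\le c$, then

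$$\mathbb P\big(T>C(\sqrt{vx}+x)\big)\le e^{-x}\qquad\text{for all }x>0. \tag{4}$$

Consider one component with level $\mu$ on the window. By (2), (3) and the Cauchy–Schwarz inequality, the means of its savings satisfy

$$
\frac{N\nu^6}{13}\le\bar G:=z_2^2+z_3^2\le\bar Q:=N\nu^2(\nu^2+2a^2). \tag{5}
$$

**Lemma 1.** *There is a random variable $\zeta\ge|Z_1-z_1|$, determined by the first copy of the component, such that $\mathbb Ee^{c\zeta^2}\le2$ and*

$$
c\sqrt{N\omega(\mu)}-\zeta\le R\le\sqrt N(|\mu|-1)_++|z_2|+|z_3|+\zeta. \tag{6}
$$

*Moreover, for $|\lambda|\le c$,*

$$
\mathbb Ee^{\lambda(G-\bar G)}\le e^{C\lambda^2(1+\bar G)},\qquad \mathbb E\big[e^{\lambda w(Q-\bar Q)}\,\big|\,\text{first copy}\big]\le e^{C\lambda^2\{(1+\zeta)^2+w\bar Q\}}. \tag{7}
$$

#### 5.1.1 Proof of Proposition 1

Here $\bar G_i=\bar Q_i=0$ and $R_i\le\zeta_i$ for all $i$, and the components are independent. We show that each regime fires with probability at most $e^{-\psi}$ once $C_0$ is large.

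For Regime 1, (7) gives $\mathbb Ee^{\lambda wQ}\le\mathbb Ee^{C\lambda^2(1+\zeta)^2}\le e^{C\lambda^2}$ for small $\lambda$. The claim follows from (4).

For Regime 2, $\mathbb P(\sum_{i\in J}\zeta_i^2>x)\le2^{|J|}e^{-cx}$. There are at most $(ep/j)^j$ sets of size $j$. If $cC_0\ge3$, a union bound gives a total of at most $e^{-\psi}\sum_{j\ge1}(2e^{-2})^j\le e^{-\psi}$.

For Regime 3, independence of $R$ and $G$ gives

$$
\mathbb Ee^{\lambda G\mathbf 1\{R\ge A\}}=1+\mathbb P(R\ge A)\big(\mathbb Ee^{\lambda G}-1\big). \tag{8}
$$

This is at most $\exp(C\lambda^2e^{-cA^2})$ for small $\lambda$. Apply (4) with $x=\psi+A$ and sum over $A$. ∎

#### 5.1.2 Proof of Proposition 2

Let $J$ be a set of $m$ components whose levels are at least $\mu$ in absolute value. We first give, for each regime, a condition under which it fires with probability at least $1-e^{-\psi}$. Throughout, $\lambda\ge0$ is at most a small constant.

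**Regime 1.** By (7) and the Cauchy–Schwarz inequality, every component satisfies
$$\mathbb Ee^{-\lambda wQ}\le\mathbb Ee^{-\lambda w\bar Q/2+C\lambda^2(1+\zeta)^2}\le e^{C\lambda^2}\big(\mathbb Ee^{-\lambda w\bar Q}\big)^{1/2}.$$
The last factor is at most one.

Put $\rho=\max(|\nu|,|a|)$, so that $|z_1|\le\sqrt N\rho$ and $\bar Q\ge N\nu^2\rho^2$. As $\operatorname{Var}Z_1\le1$, we have $|Z_1|\le|z_1|+2$ with probability at least $3/4$. On that event,
$$w\bar Q\ge\frac{N\nu^2\rho^2}{3+\sqrt N\rho}\ge\frac{N\nu^4}{3+\sqrt N|\nu|},$$
because the middle expression increases with $\rho$. For $i\in J$ it follows that $\mathbb Ee^{-\lambda w_i\bar Q_i}\le1-c\lambda\gamma$, where
$$\gamma=\min\big(NH(\mu)^4,\ \sqrt NH(\mu)^3,\ 1\big).$$

By (4), $\sum_iw_iQ_i\ge cm\gamma-C(\sqrt{p\psi}+\psi)$ with probability at least $1-e^{-\psi}$. If $u\le1$, then $\psi\le m^2/p\le p$, so $\sqrt{p\psi}+\psi\le2mu$. For a constant $C_2\ge1$, it is therefore sufficient that

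$$\gamma\ge C_2u. \tag{9}$$

**Regime 2.** By (6), $\sum_{i\in J}R_i^2\ge cmN\omega(\mu)-\sum_{i\in J}\zeta_i^2$. The last sum is at most $C(m+\psi)$ with probability at least $1-e^{-\psi}$. It is therefore sufficient that

$$N\omega(\mu)\ge C\big(\log(ep/m)+\psi/m\big). \tag{10}$$

**Regime 3.** By (5), there is a constant $\kappa>0$ such that $\bar G\le\kappa$ forces both $|z_2|+|z_3|$ and the absolute level to be at most one. By (7), $\mathbb Ee^{-\lambda G}\le e^{-\lambda\bar G/2+C\lambda^2}$. We use (8) with $-\lambda$ in place of $\lambda$.

- If $\bar G\le\kappa$, then $R\le1+\zeta$ by (6). So (8) is at most $\exp(C\lambda^2e^{-cA^2})$.
- If $\bar G>\kappa$, then $\mathbb Ee^{-\lambda G}\le e^{-\lambda\kappa/4}$. So (8) is at most $1-c\lambda\,\mathbb P(R\ge A)$.

Suppose that $N\omega(\mu)\ge CA^2$ with $C$ large. By (5) and (6), each $i\in J$ is then in the second case and has $\mathbb P(R_i\ge A)\ge1/2$. By (4), the statistic is at least $cm-C(\sqrt{pe^{-cA^2}\psi}+\psi)$ with probability at least $1-e^{-\psi}$. Since $\sqrt{p(\psi+A)}\le mu\sqrt{1+A}$, it is sufficient, for a constant $C_3\ge1$, that

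$$N\omega(\mu)\ge C_3A^2\qquad\text{and}\qquad m\ge C_3\big(mu\,e^{-A^2/C_3}+\psi+A\big). \tag{11}$$

The second inequality ensures that $A\le p$.

**Combining the regimes.** Let $u_0=H(1)^4/C_2$, and suppose first that $u\le u_0$. If $\mu\ge1$, then $\gamma\ge H(1)^4$ and (9) holds. If $\mu<1$, the hypothesis gives $N\mu^4\ge C_1u/2$ and $N\mu^6\ge C_1u^2/2$. So (9) holds for large $C_1$.

Now suppose that $u>u_0$. The hypothesis gives
$$N\omega(\mu)\ge cC_1\big(\log(e+u)+\psi/m\big).$$
Take $A=\big\lceil\{C_3\log(2C_3(e+u))\}^{1/2}\big\rceil$. Then $A^2\le C\log(e+u)$ and $C_3u\,e^{-A^2/C_3}\le1/2$. If $m\ge2C_3(\psi+A)$, then (11) holds for large $C_1$. Otherwise
$$p/m=u^2m/\psi\le2C_3(1+A)u^2.$$
In that case $\log(ep/m)\le C\log(e+u)$, and (10) holds for large $C_1$. ∎

#### 5.1.3 Proof of Theorem 1(a)

There are at most $n/N$ windows at scale $N$, and the scales sum to at most $2n/3$. By Proposition 1, the false positive probability is at most $(3\delta/4)\sum_NN/n\le\delta/2$.

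Under $\mathcal M_1$, let $N$ be the largest power of two with $4N-1\le L$. Then $N>L/8$, and a scanned window at scale $N$ lies inside the anomaly. Moreover, $\psi_N\le\tau\psi$ for some $\tau\ge1$ depending only on $\delta$, so that
$$L^*(\mu,m,\psi_N)\le\tau L^*(\mu,m,\psi).$$
With $C_\delta=8\tau C_1$, Proposition 2 shows that this window is missed with probability at most $e^{-\psi_N}\le\delta/4$. ∎

#### 5.1.4 Proof of Theorem 1(b)

For distributions $\pi_0,\pi_1$ on $\mathbb R^L$, write $P_j=\pi_j*N(0,I_L)$ and $\chi^2=\chi^2(P_1\|P_0)$. Consider the windows $(2(j-1)L,(2j-1)L]$ for $1\le j\le D$, where
$$D=\lfloor(n+L)/(2L)\rfloor\ge n/(4L).$$
All means outside these windows are set to zero.

Under $\mathbb P_0$, the mean vector of each component on each window is drawn independently from $\pi_0$. Under $\mathbb P_1$, one window and $m$ components are chosen uniformly at random, and those $m$ vectors are drawn from $\pi_1$ instead.

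**Lemma 2.** *Let $0<\epsilon\le1$ and $\psi=\log(en/L)$. If $\chi^2\le\epsilon u^2$ or $\log(1+\chi^2)\le\epsilon\psi/m$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{e\epsilon}$.*

We now construct $\pi_0$ and $\pi_1$. Cut the integers into blocks $((j-1)g,jg]$. Let $\Gamma_j=(U_j,V_j)$ be i.i.d., with $U_j$ uniform on $\{0,1\}$ and, independently, $V_j$ uniform on $\{1,\dots,g\}$. Block $j$ has a spike at its $V_j$th position if $U_j=1$ and $U_{j+1}=0$, and has no spike otherwise. Adjacent blocks never both have a spike, so the spikes are $g$-isolated.

Let $S_t$ indicate a spike at time $t$, so that $\mathbb ES_t=1/(4g)$. Put
$$h=2g\mu,\qquad\xi_t=hS_t-\mu/2,\qquad B=\lceil L/g\rceil\le2L/g.$$
The process $\xi$ is centred. With an independent uniform sign $\sigma$, let $\pi_0$ and $\pi_1$ be the laws, on $1\le t\le L$, of

$$
\sigma(\mu/2+\xi_t)=\sigma hS_t\qquad\text{and}\qquad\sigma(\mu/2-\xi_t)=\sigma(\mu-hS_t). \tag{12}
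$$

The resulting mean arrays lie in $\mathcal M_0$ under $\mathbb P_0$, and in $\mathcal M_1$ under $\mathbb P_1$.

Write $I_\alpha(P,P')=\int(dP/dP')^\alpha\,dP'$. The next lemma is a dimension-free version of a standard moment matching bound. It is used to prove Lemma 4.

**Lemma 3.** *Let $X$ and $Y$ be random vectors of the same dimension, with norms at most $\rho\le\rho_0$ and equal mixed moments of every order less than $d$. Let $P_X$ and $P_Y$ be their laws after adding standard Gaussian noise. For $\alpha\ge2$,*
$$I_\alpha(P_X,P_Y)\le1+C\rho^{2d},$$
*where $C$ depends only on $\alpha$, $d$ and $\rho_0$.*

**Lemma 4.** *For the distributions in (12):*

*(i) if $h\le1$, then $\log(1+\chi^2)\le CBh^6$;*

*(ii) if $Bh^2\le1$, then $\chi^2\le CB^2h^8$.*

Every test has risk at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$, so it suffices to verify one of the conditions of Lemma 2. Below, $\epsilon$ denotes an absolute multiple of $c_\delta$, and so is as small as we wish.

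**Case 1: $u\ge1$.** The hypothesis gives $g^5L\omega(\mu)\le Cc_\delta(\log(eu)+\psi/m)$.

If $h\le1$, Lemma 4(i) gives $\log(1+\chi^2)\le Cg^5L\omega(\mu)$. If $h>1$, take $\pi_0$ and $\pi_1$ instead to be the point masses at $0$ and $(\mu,\dots,\mu)$. Then $\log(1+\chi^2)=L\mu^2\le16g^4L\omega(\mu)$. Either way,
$$\log(1+\chi^2)\le\epsilon\max\{\log(eu),\psi/m\}.$$
If the maximum is $\psi/m$, the second condition of Lemma 2 holds. Otherwise $\chi^2\le(eu)^\epsilon-1\le e\epsilon u^2$, which gives the first.

**Case 2: $u<1$.** Now $\psi/m=u^2m/p\le u^2$, so
$$L^*\le2u/\mu^2+u/\mu^4+2u^2/\mu^6.$$
If $\mu\ge1$ then $L^*\le5$, contradicting the hypothesis for small $c_\delta$. Hence $\mu<1$, and the hypothesis gives
$$Bh^4\le\epsilon u\qquad\text{or}\qquad Bh^6\le\epsilon u^2.$$
In particular, $h\le1$.

If the second inequality holds, Lemma 4(i) gives $\chi^2\le C\epsilon u^2$. If the first holds and $Bh^2\le1$, Lemma 4(ii) gives the same bound. If the first holds and $Bh^2>1$, then $Bh^6\le(Bh^4)^2\le\epsilon u^2$, so the second holds too. Lemma 2 finishes the proof. ∎

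#### 5.1.5 Proof of Theorem 2

Let $N_k$ be the smallest element of $\{1,2,4,\dots\}$ which is at least $C_1L_k^*$. With $C=7\max(C_1,1)$, we have $3N_k<\ell_k\le M$.

At most $n^2$ windows are examined. By Propositions 1 and 2, with probability at least $1-3n^2e^{-\psi}$:

- every flagged window meets a collective anomaly;
- for each $k$, every window of length $3N_k$ inside $(s_k,e_k]$ is flagged.

On this event the flagged windows cover each $(s_k,e_k]$, so those meeting the $k$th anomaly have a connected union. This union lies in $(s_k-M+1,e_k+M-1]$. For different $k$, these intervals are a positive distance apart. Hence $\hat K=K$.

Any window meeting the $k$th anomaly has right endpoint greater than $s_k$, and $(s_k,s_k+3N_k]$ is flagged. So $0<\hat s_k-s_k\le3N_k$. The argument for $\hat e_k$ is symmetric. ∎

#### 5.1.6 Proof of Theorem 3

In this proof, constants may depend on $r$, $L$ and $\delta$.

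(a) Fix a window of length $L$ and a component $i$. Let $b_t$ and $b_t'$ be the signs of its first two copies. Let $F_i$ be the average of $\prod_{t\in T}b_tb_t'$ over all subsets $T$ of the window with $|T|=r+1$. Then $|F_i|\le1$, and $\mathbb EF_i$ is the average of $\prod_{t\in T}H(\theta_t^{(i)})^2\ge0$.

Under $\mathcal M_0$, each $T$ contains a time with mean zero, so $\mathbb EF_i=0$. Under $\mathcal M_1$, consider the anomalous window. As $L-r\ge r+1$, some $T$ avoids the point anomalies of component $i$. Hence
$$\sum_i\mathbb EF_i\ge m\binom L{r+1}^{-1}H(\mu)^{2r+2}\ge cm\mu^{2r+2}.$$
Reject if $\sum_iF_i>\sqrt{2p\log(2n/\delta)}$ for some window of length $L$. For large $C$, the mean above is at least twice this threshold. Hoeffding's inequality then bounds each error probability by $\delta/2$.

(b) Let $\mathcal N\subset\mathbb R^L$ be the set of vectors with at most $r$ non-zero entries. Let $\mathcal A$ be the set of vectors with at least $L-r$ entries equal to a common non-zero level.

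**Lemma 5.** *There are finitely supported distributions on $\mathcal N$ and on $\mathcal A$ whose mixed moments agree up to order $2r+1$.*

Rescale both distributions by the same factor, so that the smallest absolute level under the second is $\mu$. Call the results $\pi_0$ and $\pi_1$. They are supported in a ball of radius $C\mu$, so Lemma 3 gives $\chi^2\le C\mu^{4r+4}$. Under the hypothesis of (b), this is at most $\epsilon u^2$ with $\epsilon$ as small as we wish.

Any $L$ consecutive times meet at most one of the windows in Section 5.1.4, so the resulting mean arrays are admissible. Lemma 2 finishes the proof. ∎

### 5.2 Proofs of the Lemmata

#### 5.2.1 Proof of Lemma 1

Let $\tilde\eta\sim N(0,3I_{3N})$ be the noise of the first copy on the window. Put
$$\zeta_0=(\|\tilde\eta\|-3\sqrt N)_+,\qquad\zeta=\zeta_0+\sum_{j=1}^3|Z_j-z_j|.$$
As $\mathbb E\|\tilde\eta\|\le3\sqrt N$, Gaussian concentration shows that $\zeta_0$ is sub-Gaussian with an absolute constant. By Hoeffding's inequality, so is each $Z_j-z_j$. Hence $\mathbb Ee^{c\zeta^2}\le2$.

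The median of a triple lies between any two of its entries, and two entries have mean $\mu$. So $|\mathrm{med}-\mu|$ is at most the norm of the noise on that triple. By the Cauchy–Schwarz inequality,
$$\Big|N^{-1/2}\sum\mathrm{med}-\sqrt N\mu\Big|\le\|\tilde\eta\|\le3\sqrt N+\zeta_0.$$
The last term of $R$ therefore lies between $\sqrt N(|\mu|-7)_+-\zeta_0$ and $\sqrt N(|\mu|-1)_++\zeta_0$. This gives the upper bound in (6). The lower bound follows from
$$|z_2|+|z_3|\ge\sqrt N|\nu|^3/3,\qquad(|\mu|-7)_++|\nu|^3/3\ge c\sqrt{\omega(\mu)},$$
where the first inequality is a consequence of (3).

Each of $G$ and $Q$ has the form $\langle X,Y\rangle$, where $X$ and $Y$ are independent vectors in $\mathbb R^2$ whose centred versions are sub-Gaussian with absolute constants. Let $\bar X$ and $\bar Y$ be their means. Integrating over $Y$ and then applying the Cauchy–Schwarz inequality gives, for $|\lambda|\le c$,
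$$\mathbb Ee^{\lambda(\langle X,Y\rangle-\langle\bar X,\bar Y\rangle)}\le\mathbb Ee^{\lambda\langle X-\bar X,\bar Y\rangle+C\lambda^2\|X\|^2}\le e^{C\lambda^2(1+\|\bar X\|^2+\|\bar Y\|^2)}.$$
For $G$, this is the first bound in (7). For $Q$, the exponent is at most $C\lambda^2(1+z_1^2+\bar Q)$ by (5). Condition on the first copy and replace $\lambda$ by $\lambda w$. Since $w\le1$ and $w(1+|z_1|)\le1+\zeta$, the second bound follows. ∎

#### 5.2.2 Proof of Lemma 2

Let $J$ and $J'$ be independent uniform subsets of $\{1,\dots,p\}$ of size $m$. Expanding the square of the likelihood ratio gives
$$\chi^2(\mathbb P_1\|\mathbb P_0)=\frac{\mathbb E(1+\chi^2)^{|J\cap J'|}-1}D\le\frac{(1+m\chi^2/p)^m-1}D.$$
The inequality holds because a convex function of a hypergeometric variable has expectation no larger than for the corresponding binomial (Hoeffding, 1963, Theorem 4).

Under either hypothesis, $(1+m\chi^2/p)^m\le e^{\epsilon\psi}\le(4eD)^\epsilon\le1+4eD\epsilon$. So $\chi^2(\mathbb P_1\|\mathbb P_0)\le4e\epsilon$, and the total variation distance is at most half the square root of this. ∎

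#### 5.2.3 Proof of Lemma 3

Let $\phi$ be the standard Gaussian law, and let $\|\cdot\|_q$ denote the norm of $L^q(\phi)$. Put $E_v(x)=\exp(\langle v,x\rangle-\|v\|^2/2)$. The densities of $P_X$ and $P_Y$ with respect to $\phi$ are $F_X=\mathbb EE_X$ and $F_Y=\mathbb EE_Y$. For $q\ge1$ or $q\le0$, Jensen's inequality gives

$$\int F_X^q\,d\phi\le e^{(q^2-q)\rho_0^2/2}, \tag{13}$$

and likewise for $F_Y$.

For $v\ne0$, the $d$th derivative of $\tau\mapsto E_{\tau v}(x)$ is
$$\|v\|^d\,\mathrm{He}_d\big(\langle v,x\rangle/\|v\|-\tau\|v\|\big)\,E_{\tau v}(x),$$
where $\mathrm{He}_d$ is the Hermite polynomial. This depends on $x$ only through one standard normal coordinate. For $\tau\in[0,1]$ and $\|v\|\le\rho$, its $L^4(\phi)$ norm is therefore at most $C\rho^d$.

The Taylor polynomial of order $d-1$ at $\tau=0$ is a polynomial in $v$ of degree less than $d$. It has the same expectation under $X$ and $Y$. Hence $\|F_X-F_Y\|_4\le C\rho^d$.

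Finally, for $y\ge0$,
$$y^\alpha\le1+\alpha(y-1)+\alpha^2(y-1)^2(1+y)^{\alpha-2}.$$
Take $y=F_X/F_Y$ and integrate against $P_Y$. The linear term vanishes, so
$$I_\alpha(P_X,P_Y)\le1+\alpha^2\|F_X-F_Y\|_4^2\,\big\|F_Y^{-1}(1+F_X/F_Y)^{\alpha-2}\big\|_2.$$
The last norm is bounded by (13) and Hölder's inequality. ∎

#### 5.2.4 Proof of Lemma 4

Let $\boldsymbol\xi_j\in\mathbb R^g$ be the restriction of $\xi$ to block $j$. It is a centred function of $(\Gamma_j,\Gamma_{j+1})$, and $\|\boldsymbol\xi_j\|\le h$.

**(i)** The functional $I_\alpha$ is jointly convex, multiplicative over products, and unchanged if both laws are shifted or both are negated. Conditioning on $\sigma$, it suffices to bound $I_2$ between the laws of $-\xi+\eta$ and $\xi+\eta$ on $\{1,\dots,L\}$. The blocks are dependent, so we pass from $\xi$ to $-\xi$ in three steps, each of which factorises after conditioning.

Put $f_j=\mathbb E[\boldsymbol\xi_j\mid\Gamma_j]$ and $d_j=\boldsymbol\xi_j-f_j$. Given signs $(\tau_j)$, consider the process whose $j$th block is
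$$\tau_jf_j+\tau_{j+1}d_j.$$
Each block has norm at most $3h$. The process equals $\xi$ if all signs are $+1$, and $-\xi$ if all are $-1$. Start from $\xi$. In step $k\in\{1,2,3\}$, reverse $\tau_j$ for every $j\equiv k\pmod3$. Let $\Lambda_k$ be the law on $\{1,\dots,L\}$ of the process plus noise after $k$ steps.

To analyse step $k$, condition on all $\Gamma_i$ with $i\equiv k-1\pmod 3$. For $j\equiv k$, the group of blocks $j-1,j,j+1$ is then a function of $(\Gamma_j,\Gamma_{j+1})$ alone. Different groups are thus conditionally independent. The group equals $\tau_jX+Y$, where
$$X=(d_{j-1},\ f_j,\ 0),\qquad Y=(\tau_{j-1}f_{j-1},\ \tau_{j+1}d_j,\ \tau_{j+1}f_{j+1}+\tau_{j+2}d_{j+1}).$$
The step does not alter $Y$.

Under the conditioning, $X$ is a centred function of $\Gamma_j$. Also $\mathbb E[Y\mid\Gamma_j]$ is constant, because $\mathbb E[d_j\mid\Gamma_j]=0$. So $X$ and $Y$ are uncorrelated, and $Y+X$ and $Y-X$ have the same first and second moments. Their norms are at most $6h$. These facts remain true after restriction to $\{1,\dots,L\}$, which meets at most $B$ groups. Lemma 3 with $d=3$, followed by convexity, gives
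$$I_\alpha(\Lambda_k,\Lambda_{k-1})\le\exp(CBh^6)\qquad\text{for }2\le\alpha\le8.$$

For any three laws with positive densities, the Cauchy–Schwarz inequality gives the weak triangle inequality (as in Mironov, 2017)
$$I_\alpha(P,P'')^2\le I_{2\alpha}(P,P')\,I_{2\alpha-1}(P',P'').$$
Using it twice,
$$I_2(\Lambda_3,\Lambda_0)\le I_8(\Lambda_3,\Lambda_2)^{1/4}\,I_7(\Lambda_2,\Lambda_1)^{1/4}\,I_3(\Lambda_1,\Lambda_0)^{1/2}\le\exp(CBh^6).$$

**(ii)** Restrict $\xi$ to $\{1,\dots,L\}$ and let $v=(\mu/2,\dots,\mu/2)$. Both $\|v\|^2$ and $\|\xi\|^2$ are at most $Bh^2\le1$. Let $F_j=dP_j/d\phi$. Because of the random sign,
$$F_0(x)=\mathbb E\big[e^{-\|v+\xi\|^2/2}\cosh\langle v+\xi,x\rangle\big]\ge e^{-2}.$$
Now use $\int E_\theta E_{\theta'}\,d\phi=e^{\langle\theta,\theta'\rangle}$ and expand the exponential. Odd moments of $\pi_0$ and $\pi_1$ vanish, so
$$\chi^2\le e^2\|F_1-F_0\|_2^2=e^2\sum_{j\text{ even}}\frac{\|T_j\|^2}{j!},\qquad T_j=\mathbb E(v+\xi)^{\otimes j}-\mathbb E(v-\xi)^{\otimes j}.$$
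Only odd powers of $\xi$ survive in $T_j$, and $\mathbb E\xi=0$. Hence

$$\|T_j\|\le2\sum_{i\text{ odd},\ 3\le i<j}\binom ji\,\|v\|^{j-i}\,\|\mathbb E\xi^{\otimes i}\|. \tag{14}$$

Let $\xi'$ be an independent copy of $\xi$ and $W=\langle\xi,\xi'\rangle$, so that $\|\mathbb E\xi^{\otimes i}\|^2=\mathbb EW^i$. The variable $W$ is a sum of $B$ centred, 1-dependent terms, each bounded by $h^2$. A product of such terms has mean zero if one of its indices is at distance at least two from all the others. Counting the remaining products gives
$$\mathbb EW^3\le CBh^6,\qquad\mathbb EW^4\le CB^2h^8.$$
As $|W|\le1$, the second bound also holds for $\mathbb EW^i$ with $i\ge5$. For $i=3$, there is a further factor $\|v\|^{j-3}\le\sqrt B\,h$ in (14). Thus $\|T_j\|\le C2^jBh^4$, and summing over $j$ gives $\chi^2\le CB^2h^8$. ∎

#### 5.2.5 Proof of Lemma 5

Map each point of $\mathbb R^L$ to the vector of its monomials of degree at most $2r+1$. If the lemma is false, the images of $\mathcal N$ and $\mathcal A$ have disjoint convex hulls. In finite dimensions, disjoint non-empty convex sets can be separated by a hyperplane which does not contain both (Rockafellar, 1970, Theorem 11.3). So there is a polynomial $q$ of degree at most $2r+1$, not identically zero on $\mathcal N\cup\mathcal A$, with $q\le0$ on $\mathcal N$ and $q\ge0$ on $\mathcal A$.

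Since $\mathcal N$ lies in the closure of $\mathcal A$, $q$ vanishes on $\mathcal N$. Every monomial of $q$ therefore involves at least $r+1$ variables, and $q$ is positive somewhere on $\mathcal A$.

Average $q$ over permutations of the coordinates and over $\theta\mapsto-\theta$, and keep the homogeneous part of highest degree. The set $\mathcal A$ is invariant under permutations and non-zero scalings. We thus obtain a non-zero, symmetric, homogeneous polynomial of even degree $d\le2r$ which is non-negative on $\mathcal A$. We still call it $q$. The sorted exponents $\alpha_1\ge\alpha_2\ge\cdots$ of any of its monomials satisfy $\alpha_{r+1}\ge1$. Hence $\alpha_r=1$, since otherwise $d\ge2r+1$.

Let $j$ be the smallest number of variables in a monomial of $q$. Consider
$$\tilde q(y)=q(y_1,\dots,y_r,1,\dots,1),$$
which is non-negative on $\mathbb R^r$. Each monomial of $q$ has degree at most $d-(j-r)$ in $y$. Equality holds exactly when the monomial has $j$ variables, these include $y_1,\dots,y_r$, and the other $j-r$ have exponent one. In that case its exponents in $y$ are a rearrangement of $(\alpha_1,\dots,\alpha_r)$, and these determine $\alpha$.

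By symmetry, such monomials exist, and those with the same $\alpha$ have the same coefficient. So no cancellation occurs. The part of $\tilde q$ of highest degree is therefore a non-zero, non-negative polynomial in which every monomial has an exponent equal to one. Its integral over $[-1,1]^r$ is zero, which is a contradiction. ∎
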